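# The matrix-vector complexity of partially separable logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji and Telgarsky split any finite sample into a separable part, with margin $\gamma$, and a strongly convex part, with optimum $\bar v$. They then bound the risk and parameter convergence of gradient descent. This work determines how far any algorithm, randomized or not, can improve on gradient descent when it accesses the data through matrix-vector products. The setting has examples in the unit ball, $|\bar v|\le1$, arbitrary dimension, and $\gamma,\epsilon$ below an absolute constant.

First, reaching excess empirical risk $\epsilon$ takes $\Theta\big((\ln(1/\epsilon)^2/(\gamma^2\epsilon))^{1/3}\big)$ products. Second, if the strongly convex part has curvature at least $\lambda$, then up to logarithmic factors the complexity is the smaller of that quantity and
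$$\gamma^{-2/3}+\gamma^{-4/9}\lambda^{-1/3}.$$
Up to logarithmic factors, the displayed quantity is also the cost of finding the maximum margin direction to constant accuracy. The upper bounds are attained by a totally corrective method which is not told how the sample splits.

## 1 Overview

Given examples $((x_i,y_i))_{i=1}^n$, let $A\in\mathbb R^{n\times d}$ have rows $a_i:=-y_ix_i$. With the logistic loss $\ell(s):=\ln(1+e^s)$, the empirical risk and excess risk are
$$R(w):=\frac1n\sum_{i=1}^n\ell(\langle a_i,w\rangle),\qquad \mathcal E(w):=R(w)-\inf R .$$

Ji and Telgarsky (2018, Theorem 3.1) establish the following structure. Place a row in $A_c$ if some $u$ with $Au\le0$ is strictly negative on it, and in $A_S$ otherwise. Write $R=R_S+R_c$ accordingly. Let $S$ be the span of the rows of $A_S$, and let $\Pi_S,\Pi_\perp$ project onto $S,S^\perp$. Then $R_S$ has a unique minimizer $\bar v$ over $S$, and $\inf R=R_S(\bar v)$. If $A_c$ is nonempty, a unique unit vector $\bar u\in S^\perp$ maximizes the margin on $A_c$. Its margin $\gamma_A$ is positive, and for some probability vector $\bar q$,
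$$A_c\bar u\le-\gamma_A,\qquad \bar u=-\Pi_\perp A_c^\top\bar q/\gamma_A. \tag{1}$$

For bounded $\bar v$, they show that gradient descent with unit steps has $\mathcal E(w_t)=O(\ln(t)^2/(\gamma_A^2t))$. They also show, with decaying steps, that $w_t/|w_t|\to\bar u$. The question here is how much faster these two goals can be reached.

For $\gamma\in(0,1]$ and $\lambda\in[0,1]$, let $\mathcal A(\gamma,\lambda)$ be the set of matrices, of any size, with
$$\max_i|a_i|\le1,\qquad |\bar v|\le1,\qquad \gamma_A\ge\gamma,\qquad \tfrac1nA_S^\top A_S\succeq\lambda\Pi_S .$$
A condition on an empty part is vacuous. Up to absolute constants, $\lambda$ is a lower bound on the strong convexity of $R_S$ near $\bar v$. Taking $\lambda=0$ removes this assumption.

An algorithm knows $n,d,\gamma,\lambda$ and adaptively requests *products* $w\mapsto Aw$ or $q\mapsto A^\top q$. Only products are counted, so a gradient costs two. The algorithm may be randomized, and must succeed with probability $2/3$ on each matrix in the class. Define
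$$T_1:=\left(\frac{\ln(1/\epsilon)^2}{\gamma^2\epsilon}\right)^{1/3},\qquad T_2:=\frac1{\gamma^{2/3}}+\frac1{\gamma^{4/9}\lambda^{1/3}} .$$
Throughout, $c$ and $C$ are positive absolute constants which may change between occurrences.

**Theorem 1.1** (Consequence of Theorems 2.1 and 3.1). *Let $\gamma,\epsilon\in(0,c]$ and $\lambda\in[0,1]$.*

1. ***(Risk.)** Over $\mathcal A(\gamma,\lambda)$, the number of products needed to find $w$ with $\mathcal E(w)\le\epsilon$ lies between*
$$c\min\{T_1,T_2\}\qquad\text{and}\qquad C\min\Big\{T_1,\ T_2\ln\big(\tfrac1{\gamma\epsilon}\big)^5\Big\}.$$
2. ***(Direction.)** Let $\lambda>0$. Over the matrices in $\mathcal A(\gamma,\lambda)$ with $A_c$ nonempty, finding a point within distance $1/2$ of $\bar u$ needs $cT_2$ products, already for $n=O(T_2^2)$. It can be done with $CT_2\ln(n/(\gamma\lambda))^5$ products.*

The theorem has three consequences.

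1. Without a curvature assumption, the optimal excess risk after $t\ge C\gamma^{-2/3}$ products has order $\ln(\gamma^2t^3)^2/(\gamma^2t^3)$. Thus $t$ can be replaced by $t^3$ in the bound of Ji and Telgarsky, but no algorithm removes the squared logarithm or the margin.
2. The two parts of the decomposition cannot be solved for the sum of their costs. Purely separable data costs $\tilde O(\gamma^{-2/3})$ products, and purely strongly convex data costs $\tilde O(\lambda^{-1/3})$. When $\lambda=\gamma^2$, both are $\tilde O(\gamma^{-2/3})$. Their combination costs $\tilde\Theta(\gamma^{-10/9})$ at high accuracy, which is more than the sum and less than the product.
3. Convergence in direction must depend on $\lambda$, even though $\bar u$ is orthogonal to $S$. As $\lambda\to0$ with $\gamma$ fixed, the cost grows without bound.

The remaining sections proceed in this order.

**Lower bounds (Section 2).** A random orthogonal matrix is embedded in the data so that either task reveals its determinant. This sign cannot be learned from few products.

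**Upper bounds (Section 3).** The method minimizes over the span of its past gradients. The analysis counts, in two ways, the directions in this span along which the risk is nearly flat.

**Open problems (Section 4) and appendices.** Remaining questions close the main text, and the appendices complete all proofs.

### 1.1 Related work

The closest results concern separable data. Kornowski and Shamir (2025) prove that deterministic algorithms need $\tilde\Omega(\gamma^{-2/3})$ products to find a separator. Karmarkar, O'Carroll and Sidford (2026) give a matching $\tilde O(\gamma^{-2/3})$ upper bound. They charge products against the Frobenius norm and amortize the movement of dual weights over dyadic time scales. Both ideas have counterparts here, in Lemmas 3.2 and 3.3. The separable case of the present results recovers the exponent $2/3$, with a lower bound that allows randomization. Recent analyses of large step sizes, such as Crawshaw and Liu (2026) and Kale et al. (2026), also assume separability.

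For mixed instances, Telgarsky (2012) gives an $\Omega(1/t)$ lower bound for one algorithm, boosting. Ouyang and Squires (2019) give lower bounds for deterministic first-order methods on logistic regression in terms of the spectral norm of the data. Under spectral normalization, the costs of an objective and of affine constraints multiply (Salim et al., 2022). Bounded rows also bound the trace of the Hessian, which is why the exponents here differ. For quadratics, the benefit of having few large eigenvalues is classical (Axelsson and Lindskog, 1986).

The algorithm of Section 3 is not new. It is the greedy span method discussed by Drori and Taylor (2020), and is analogous to totally corrective boosting (Warmuth et al., 2006). The contribution is its analysis. The lower bound follows Braverman et al. (2020) in using a random matrix whose unexplored part keeps its distribution. Lemma 2.2 is an elementary instance of that principle, and no novelty is claimed for it.

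## 2 Lower bounds

**Theorem 2.1.** *Let $\gamma,\epsilon\in(0,c]$ and $\lambda\in[0,1]$. Over $\mathcal A(\gamma,\lambda)$, reaching excess risk $\epsilon$ needs $c\min\{T_1,T_2\}$ products. For $\lambda>0$, approximating $\bar u$ within $1/2$ needs $cT_2$ products. Both bounds hold even if $\bar v=0$ and the partition $(A_S,A_c)$ is given. In each case, $n$ is at most a constant times the square of the bound.*

There are three steps.

1. The determinant of a random orthogonal matrix $O$ is hidden (Lemma 2.2). In even dimension $N$, it decides whether $I-O$ is invertible.
2. Adding $m$ random slack columns to $I-O$ raises its least singular value to order $m/N$ (Lemma 2.3). This gives curvature of order $m^2/N^3$.
3. Separable examples with margin of order $m^{-3/2}$ prevent the slack from being used (Lemma 2.4).

Setting $m\approx\gamma^{-2/3}$ and $m^2/N^3\approx\lambda$ gives $N\approx\gamma^{-4/9}\lambda^{-1/3}$.

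**Lemma 2.2.** *Let $O$ be a Haar-distributed $N\times N$ orthogonal matrix. The transcript of at most $N-1$ adaptive products with $O$ or $O^\top$ is independent of $\det O$.*

Fix integers $256\le m\le N$ with $N$ even. Let $G:=I-O$. Let $\xi\in\mathbb R^N$ and $\Gamma\in\mathbb R^{N\times m}$ have independent standard Gaussian entries, independent of $O$. Write $w=(x_*,x_0,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^N$, let $e_*$ be the first coordinate vector, and define
$$Bw:=\frac{\sqrt m}{N}(x_0\xi+\Gamma x)+Gy .$$

**Lemma 2.3.** *There is an absolute constant $C_0\ge1$ such that, conditionally on either value of $\det O$, the following hold together with probability at least $0.9$.*

1. *$\|B\|\le C_0$ and $BB^\top\succeq C_0^{-1}(m/N)^2I$.*
2. *If $\det O=1$, then $G$ is invertible and $|G^{-1}\xi|\le C_0N$.*
3. *If $\det O=-1$, some unit vector $\nu$ has $G^\top\nu=0$, $|\langle\nu,\xi\rangle|\ge1/C_0$, and $|\Gamma^\top\nu|\le C_0\sqrt m$.*

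To build the data, take a multiset $\Sigma\subseteq\{\pm1\}^N$ of size $O(N^2)$, closed under negation, whose uniform distribution has 4-wise independent uniform coordinates (Alon et al., 1986). Let $\sigma'$ denote the first $m$ coordinates of $\sigma$. For a switch $b\in\{0,1\}$, put
$$h(w):=\gamma\big(20C_0\sqrt m\,x_0+bx_*\big).$$
The *mixed instance* has two rows for each $\sigma\in\Sigma$, given as linear functionals:
$$\text{(I)}\quad w\mapsto\frac{\langle\sigma,Bw\rangle}{2C_0\sqrt N},\qquad\qquad \text{(II)}\quad w\mapsto\frac{\langle\sigma',x\rangle}{2\sqrt m}-h(w).$$
The *separable instance* also subtracts $h(w)$ from the rows of type (I). In both, a product with $A$ or $A^\top$ can be simulated by one product with $O$ or $O^\top$. Set $R_0:=\ln(2)/2$ for the mixed instance and $R_0:=0$ for the separable one.

**Lemma 2.4.** *There is an absolute constant $c_1>0$ with the following property. Suppose the event of Lemma 2.3 holds, $\gamma m^{3/2}\le c_1$, and $\epsilon\le1/16$. For the mixed instance, suppose also $N\le c_1\min\{T_1,(m^2/\lambda)^{1/3}\}$. For the separable instance, suppose $N=m$.*

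1. *If $\det O=1$ or $b=1$, then $A\in\mathcal A(\gamma,\lambda)$, $\bar v=0$, and $\inf R=R_0$.*
2. *If $\det O=-1$ and $b=0$, then $R(w)>R_0+\epsilon$ for every $w$.*
3. *If $b=1$, then $\langle\bar u,e_*\rangle\le1/10$ when $\det O=1$, and $\bar u=e_*$ when $\det O=-1$.*

Appendix A proves these lemmas and Theorem 2.1. It also proves the following comparison, which shows that gradient descent with step sizes in $[0,1]$ gains nothing over the known risk bound in the worst case.

**Proposition 2.5.** *Let $\gamma\le1/2$, and let step sizes $\eta_j\in[0,1]$ have sum $\tau:=\sum_{j<t}\eta_j\ge2/\gamma^2$. There are three examples in the unit ball of $\mathbb R^2$, with $\bar v=0$ and $\gamma_A=\gamma$, on which gradient descent from $0$ has $\mathcal E(w_t)\ge c\ln(\gamma^2\tau)^2/(\gamma^2\tau)$.*

## 3 Upper bounds

Fix $\mu\in(0,1]$ and let $f(w):=R(w)+\mu|w|^2/2$. Starting from $V_0:=\{0\}$, define
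$$w_t:=\arg\min_{w\in V_t}f(w),\qquad g_t:=\nabla f(w_t),\qquad V_{t+1}:=V_t+\operatorname{span}(g_t).$$
Once $Ag_0,\dots,Ag_{t-1}$ are known, finding $w_t$ and $Aw_t$ needs no access to $A$. Each step therefore costs two products, one for $g_t$ and one for $Ag_t$. The gaps $\Delta_t:=f(w_t)-\inf R$ are nonincreasing and lie in $[0,1]$.

**Theorem 3.1.** *Let $A\in\mathcal A(\gamma,\lambda)$, $r\ge1$, and $\epsilon:=\mu r^2$. Suppose some $u$ has $|u|\le r$ and $\mathcal E(u)\le\epsilon/50$. Then $\Delta_t\le0.6\epsilon$ whenever*
$$t\ge C\min\Big\{\mu^{-1/3},\ \ln(2/\mu)^4\big(r^{2/3}+r^{4/9}\lambda^{-1/3}\big)\Big\}.$$

For the rest of the section, assume these hypotheses and fix $T\ge1$ with $\Delta_T>0.6\epsilon$. The goal is to bound $T$, which is done in three steps.

1. Orthogonality of the gradients gives a cubic rate (Lemma 3.2).
2. Only about $r^{2/3}$ dimensions of $V_T$ are close to $S^\perp$ (Lemmas 3.3 and 3.4). Thus $V_T$ has few directions of curvature much below $\lambda$.
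3. Successive long windows of steps create many directions of low curvature (Lemma 3.5). Hence there cannot be many such windows.

### 3.1 The cubic rate

Since $g_t\perp V_t$, the gradients are orthogonal. For $t\le T$, convexity gives
$$-\langle g_t,u\rangle=\langle g_t,w_t-u\rangle\ge f(w_t)-f(u)\ge\Delta_t-0.52\epsilon\ge\Delta_t/8.$$
So the vectors $e_t:=g_t/|g_t|$ are well defined and orthonormal, and Bessel's inequality yields
$$\sum_{t\le T}\frac{\Delta_t^2}{|g_t|^2}\le64r^2. \tag{2}$$
The second derivative of $f$ along $e_t$ is at most $\beta_t:=|Ae_t|^2/(4n)+\mu$. Comparing $w_{t+1}$ with $w_t-g_t/\beta_t$, and using $\|A\|_F^2\le n$,
$$|g_t|^2\le2\beta_t(\Delta_t-\Delta_{t+1}),\qquad \sum_{s<t}\beta_s\le\frac14+\mu t. \tag{3}$$

**Lemma 3.2.** *The bounds $T\le C\mu^{-1/3}$ and $\sum_{t<T}\beta_t\le C$ hold, and $\Delta_t\le Cr^2/t^3$ for $1\le t\le T$.*

By (2) and (3), $\Delta_t-\Delta_{t+1}\ge c\mu^2$ for $t<T$. Fix an integer $L=O(\ln(2/\mu))$ larger than both $2+\log_2T$ and $\log_2(1/\mu)$. Take it large enough that all the numbers $\Delta_t$ and $\Delta_t-\Delta_b$, for $t<b\le T$, lie in $(2^{-L},1]$.

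### 3.2 Counting flat directions

Define vectors $\phi_t,\phi^*\in\mathbb R^n$ by
$$\phi_{t,i}:=\sqrt{\ell'(\langle a_i,w_t\rangle)/n},\qquad \phi_i^*:=\begin{cases}\sqrt{\ell'(\langle a_i,\bar v\rangle)/n}&a_i\in A_S,\\0&a_i\in A_c.\end{cases}$$
Exact minimization over nested subspaces controls $|\phi_s-\phi_t|$ for every pair of times. The Rademacher–Menshov chaining argument then controls each example at its own worst time.

**Lemma 3.3.** *For every $a\le T$, $\ \sum_i\max_{a\le t\le T}(\phi_{t,i}-\phi_i^*)^2\le L^2\Delta_a$.*

Consequently, while the gap is of order $\Delta$, gradient changes along $S^\perp$ are governed by a single matrix of trace $O(L^2\Delta)$, plus the ridge term. This leads to the first count.

**Lemma 3.4.** *There is a subspace of $V_T$, of codimension at most $CL^2r^{2/3}$, on which $|\Pi_\perp v|\le|v|/2$.*

On separable data, $\Pi_\perp=I$ and $\dim V_T=T$, so this lemma already bounds $T$. The general case needs a count in the other direction. Write $\|v\|_M^2:=v^\top Mv$.

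**Lemma 3.5.** *Let $J,K\ge1$ and $t_0\ge0$ be integers with $t_0+JLK\le T$. Let $M\succeq0$ satisfy*
$$\|w_a-w_b\|_M^2\le2(\Delta_a-\Delta_b)\qquad\text{for all }t_0\le a<b\le T.$$
*Then $V_T$ has a $J$-dimensional subspace on which the compression of $M$ has determinant at most $(C/(JK^3))^J$.*

Appendix B proves the lemmas, compares the two counts, and deduces the upper bounds of Theorem 1.1.

## 4 Open problems

**Gradient access and memory.** The method above stores every product and solves a convex problem of growing dimension. Is its rate possible using only values and gradients of $R$, or while storing only a few vectors?

**Large optima.** The condition $|\bar v|\le1$ keeps $\ell''$ bounded below on $A_S$ at the optimum. What replaces $T_2$ when $|\bar v|$ is large?

**Finer accuracy.** The logarithmic factors multiplying $T_2$ are not matched by the lower bound. The optimal dependence on the accuracy of the direction, fixed here at $1/2$, also remains to be determined.

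## A Omitted proofs from Section 2

*Proof of Lemma 2.2.* Condition on the algorithm's randomness. Either kind of product reveals a pair $(x,Ox)$. After $k$ products, the transcript thus specifies $O$ on a subspace $X$ with $\dim X\le k$.

Given the transcript, the restriction $O:X^\perp\to(OX)^\perp$ is a uniformly random isometry. This follows by induction: conditioning a uniform isometry on the image or preimage of one fixed vector leaves a uniform isometry between the orthogonal complements. For $k<N$, composing with a reflection of $X^\perp$ preserves this conditional law and flips $\det O$. ∎

*Proof of Lemma 2.3.* Three standard facts are used.

- The eigenangles of $O$ in $(0,\pi)$ have intensity $\frac1\pi+\frac2\pi\sum_{j=1}^{N/2-1}\cos^2(j\theta)$ given $\det O=1$, and $\frac2\pi\sum_{j=1}^{N/2-1}\sin^2(j\theta)$ given $\det O=-1$. Almost surely, $\pm1$ are not eigenvalues in the first case and are simple eigenvalues in the second (Meckes, 2019, Chapter 3).
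- An $m\times k$ standard Gaussian matrix, $k\le m$, has least singular value at least $\sqrt m-\sqrt k-s$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2010, Corollary 5.35).
- For a fixed matrix $D$, Chevet's inequality gives $\mathbb E\|\Gamma^\top D\|\le C(\sqrt m\|D\|+\|D\|_F)$ (Vershynin, 2018, Section 8.7).

Both intensities are at most $N/\pi$. Each angle $\theta$ contributes two singular values of $G$, equal to $2\sin(\theta/2)\ge2\theta/\pi$. Hence the singular values $s_j$ of $G$ satisfy, for every $s>0$,
$$\mathbb E\,\#\{j:0<s_j\le s\}\le Ns,\qquad \mathbb E\sum_{s_j>s}s_j^{-2}\le\int_s^\infty\frac{2Nz}{z^3}\,dz=\frac{2N}s. \tag{4}$$
Below, constants in Markov's inequality are chosen so that each event fails with probability at most $0.01$. Fewer than ten events are used.

For part 2, apply (4) with $s=1/(100N)$. With probability $0.99$, no singular value is at most $s$. The expectation of $|G^{-1}\xi|^2$ restricted to that event is at most $200N^2$, so Markov's inequality applies.

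For part 3, choose a unit $\nu\in\ker G^\top$ as a function of $O$. Then $\langle\nu,\xi\rangle$ and $\Gamma^\top\nu$ are standard Gaussians, which gives both bounds.

For part 1, $\mathbb E\|[\xi,\Gamma]\|\le C\sqrt N$ gives $\|B\|\le C$. For the lower bound, put $s:=m/(1000N)$. Let $U$ be the span of the left singular vectors of $G$ with $s_j\le s$. By (4), $\dim U\le1+m/8\le m/4$ with probability at least $0.99$. Given this, with probability at least $1-2e^{-m/32}\ge0.99$,
$$|\Gamma^\top v_0|\ge\sqrt m\,|v_0|/4\qquad\text{for all }v_0\in U.$$
Let $D$ be the pseudoinverse of $G^\top\Pi_{U^\perp}$. Then $\|D\|\le1/s$ and $\mathbb E\|D\|_F^2\le2N/s$. Chevet's and Markov's inequalities give $\|\Gamma^\top D\|\le CN/\sqrt m$.

Now write any $v\in\mathbb R^N$ as $v_0+v_1\in U\oplus U^\perp$. Since $v_1=DG^\top v$, it follows that $s|v_1|\le|G^\top v|$ and
$$\frac m{4N}|v_0|\le\frac{\sqrt m}N|\Gamma^\top v_0|\le\frac{\sqrt m}N|\Gamma^\top v|+C|G^\top v|.$$
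Together these give $(m/N)|v|\le C|B^\top v|$. ∎

*Proof of Lemma 2.4.* **Part 1.** For small $c_1$, the functional $h$ has norm at most $1/2$, so all rows have norm at most $1$.

If $\det O=1$, let $u:=(0,1,0,-\frac{\sqrt m}NG^{-1}\xi)$. Then $Bu=0$ and $|u|\le2C_0\sqrt m$. Every row containing $h$ takes the value $-h(u)\le-10\gamma|u|$ at $u$. If $b=1$, then $Be_*=0$ and these rows take the value $-\gamma$ at $e_*$. In either case, the rows containing $h$ belong to $A_c$. This settles the separable instance, where $S=\{0\}$.

In the mixed instance, the rows of type (I) are closed under negation. They therefore form $A_S$, with $S^\perp=\ker B$, $\bar v=0$, $\inf R=\ln(2)/2$, and $\gamma_A\ge\gamma$. Moreover, for small $c_1$,
$$\frac1nA_S^\top A_S=\frac{B^\top B}{8C_0^2N}\succeq\frac{m^2}{8C_0^3N^3}\Pi_S\succeq\lambda\Pi_S.$$

**Part 2.** Suppose $R(w)\le R_0+\epsilon$, and abbreviate $h:=h(w)$. For uniform $\sigma\in\Sigma$ and any $z$, the variable $\langle\sigma,z\rangle$ is symmetric, with second moment $|z|^2$ and fourth moment at most $3|z|^4$. By Hölder's inequality,
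$$\mathbb E|\langle\sigma,z\rangle|\ge|z|/2,\qquad \mathbb E\langle\sigma,z\rangle_+\ge|z|/4. \tag{5}$$
The rows of type (I) contribute at least $R_0$ to the risk. So $Z:=\langle\sigma',x\rangle/(2\sqrt m)$ satisfies $\mathbb E\,\ell(Z-h)\le2\epsilon$. Jensen's inequality gives $\ell(-h)\le2\epsilon$, and thus
$$h\ge\ln\frac1{4\epsilon}\ge\frac12\ln\frac1\epsilon\ge1.$$
Since $\ell(s)\ge s_+$, also $\mathbb EZ_+\le h+2\epsilon\le2h$. By (5), $|x|\le16\sqrt m\,h$. Using $x_0=h/(20C_0\gamma\sqrt m)$ and part 3 of Lemma 2.3,
$$|Bw|\ge|\langle\nu,Bw\rangle|\ge\frac{\sqrt m}N\Big(\frac{x_0}{C_0}-C_0\sqrt m\,|x|\Big)\ge\frac h{\gamma N}\Big(\frac1{20C_0^2}-16C_0c_1\Big)\ge\frac h{40C_0^2\gamma N}. \tag{6}$$

In the separable instance, the argument which bounded $|x|$ also applies to the rows of type (I), and gives $|Bw|\le16C_0\sqrt N\,h$. Since $\gamma N^{3/2}\le c_1$, this contradicts (6) for small $c_1$.

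In the mixed instance, use $\ell(s)+\ell(-s)=2\ln2+2\ln\cosh(s/2)$. Jensen's inequality and (5) give
$$\ln\cosh\Big(\frac{|Bw|}{8C_0\sqrt N}\Big)\le2\epsilon,$$
so $|Bw|\le C\sqrt{N\epsilon}$. With (6), this forces $N\ge cT_1$, where $c$ does not depend on $c_1$. For small $c_1$, this is again a contradiction.

**Part 3.** Here $e_*\in S^\perp$, and each row of $A_c$ has first coordinate $-\gamma$. By (1), $\langle\bar u,e_*\rangle=\gamma/\gamma_A$. If $\det O=1$, then $\gamma_A\ge10\gamma$ by the proof of part 1.

If $\det O=-1$, no $w\in S^\perp$ with $x_*=0$ has $A_cw<0$. Otherwise its large multiples would have risk tending to $R_0$. This contradicts part 2, because $b$ has no effect when $x_*=0$. Thus a unit vector in $S^\perp$ has margin at most $\gamma x_*$, and $\bar u=e_*$. ∎

*Proof of Theorem 2.1.* Take parameters satisfying Lemma 2.4, and suppose an algorithm uses at most $N-2$ products. Run it on the random instance, enforcing this budget even when the instance is outside the class. Give it the partition found in part 1, which does not depend on $O$.

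For the risk problem, set $b=0$. Spend one more product to evaluate $R$ at the output, and guess $\det O=1$ exactly when the value is at most $R_0+\epsilon$.

For the direction problem, set $b=1$. Guess $\det O=-1$ exactly when the output is within $1/2$ of $e_*$. When $\det O=1$, part 3 gives $|\bar u-e_*|\ge\sqrt{1.8}>1$, so a successful output leads to the right guess.

In both cases, the guess is correct with probability at least $0.9\cdot\frac23>\frac12$. This contradicts Lemma 2.2, so at least $N-1$ products are needed.

It remains to choose parameters. Let $m$ be the largest even integer with $\gamma m^{3/2}\le c_1$, so $m\ge256$ for small $\gamma$. The separable instance gives the bound $m-1\ge c\gamma^{-2/3}$. Next let $N$ be the largest even integer at most $c_1\min\{T_1,(m^2/\lambda)^{1/3}\}$. If $N\ge m$, the mixed instance gives the bound $N-1$. In all cases the bound is $\max\{m,N\}-1\ge c\min\{T_1,T_2\}$. For the direction problem, $\epsilon$ is free, so take it small enough that $T_1\ge T_2$. The claim on $n$ follows from $n=2|\Sigma|$. ∎

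*Proof of Proposition 2.5.* Take the rows $\pm(\tau^{-1/2},0)$ and $-(\gamma,\gamma)$. Then $S$ is the first axis, $\bar v=0$, $\gamma_A=\gamma$, and
$$\mathcal E(x,y)=\tfrac23\ln\cosh\big(x/(2\sqrt\tau)\big)+\tfrac13\ell(-\gamma(x+y)).$$
In each gradient step, the second term increases $x$ and $y$ equally. For $x\ge0$, the derivative of the first term lies in $[0,x/(6\tau)]$. By induction, $0\le x_j\le y_j\le y_{j+1}$. Summing over steps gives $y_t-x_t\le y_t/6$, and hence $x_t+y_t\le3x_t$.

If $6\gamma x_t\le\ln(\gamma^2\tau)$, the second term is at least $(\gamma^2\tau)^{-1/2}/6$, which implies the claim. Otherwise, the first term is at least $c\ln(\gamma^2\tau)^2/(\gamma^2\tau)$. ∎

## B Omitted proofs from Section 3

*Proof of Lemma 3.2.* By (3), each $s<T$ satisfies
$$1\le\frac{\Delta_s^2}{|g_s|^2}\cdot2\beta_s\cdot\Big(\frac1{\Delta_{s+1}}-\frac1{\Delta_s}\Big).$$
Take cube roots and sum over $s<t$. Hölder's inequality, (2), and (3) give
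$$t^3\le\frac{128r^2(1/4+\mu t)}{\Delta_t}.$$
Since $\Delta_T>0.6\mu r^2$, it follows that $T^3\le C/\mu+CT$, so $T\le C\mu^{-1/3}$. In particular $\mu T\le C$, which yields the other two claims. ∎

*Proof of Lemma 3.3.* Let $\mathrm{kl}$ denote binary relative entropy. It satisfies
$$\ell(s)-\ell(s')-\ell'(s')(s-s')=\mathrm{kl}(\ell'(s'),\ell'(s)),\qquad \mathrm{kl}(p,q)\ge(\sqrt p-\sqrt q)^2.$$
For $s\le t$, the gradient $g_t$ is orthogonal to $w_s-w_t$. Therefore
$$\Delta_s-\Delta_t=f(w_s)-f(w_t)-\langle g_t,w_s-w_t\rangle\ge|\phi_s-\phi_t|^2+\frac\mu2|w_s-w_t|^2. \tag{7}$$
Similarly, $\nabla R_S(\bar v)=0$ and $\ell'\le\ell$ give $|\phi_a-\phi^*|^2\le\mathcal E(w_a)\le\Delta_a$.

For $0\le l\le\log_2T$, let $\mathcal B_l$ be the collection of blocks $[a+j2^l,a+(j+1)2^l]$ contained in $[a,T]$. Every interval $[a,t]$ is a concatenation of blocks, at most one from each $\mathcal B_l$. Thus
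$$\max_{a\le t\le T}|\phi_{t,i}-\phi_i^*|\le|\phi_{a,i}-\phi_i^*|+\sum_l\Big(\sum_{[s,s']\in\mathcal B_l}(\phi_{s,i}-\phi_{s',i})^2\Big)^{1/2}.$$
Take Euclidean norms over $i$. By (7) and telescoping, each of the at most $L$ terms on the right has norm at most $\sqrt{\Delta_a}$. ∎

*Proof of Lemma 3.4.* The following fact is used twice: a positive semidefinite form with trace $\theta$ is at most $\theta/k$ times the squared norm on a subspace of codimension at most $k$.

Group the times $t<T$ into at most $L$ stages $\mathcal I=\{t<T:\Delta/2<\Delta_t\le\Delta\}$, where $\Delta$ is a power of two. Fix a nonempty stage and an integer $k\ge1$. For rows of $A_c$, let $p_i:=\max_{t\in\mathcal I}\phi_{t,i}^2$, and define
$$E:=4\sum_{a_i\in A_c}p_ia_ia_i^\top+2\mu I.$$
Lemma 3.3, applied from the first time in the stage, gives $\sum_ip_i\le L^2\Delta$. For $z\in S^\perp$ and $s,t\in\mathcal I$,
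$$\langle g_t-g_s,z\rangle=\sum_{a_i\in A_c}(\phi_{t,i}-\phi_{s,i})(\phi_{t,i}+\phi_{s,i})\langle a_i,z\rangle+\mu\langle w_t-w_s,z\rangle.$$
By Cauchy–Schwarz and (7),
$$\langle g_t-g_s,z\rangle^2\le|\Delta_t-\Delta_s|\,\|z\|_E^2. \tag{8}$$

Divide $(\Delta/2,\Delta]$ into $k$ equal intervals. For each interval containing some $\Delta_t$ with $t\in\mathcal I$, choose one such time as its anchor. Let $s(t)$ be the anchor for $t$, and consider the form
$$Q(z):=\sum_{t\in\mathcal I}\frac{\langle g_t-g_{s(t)},z\rangle^2}{|g_t|^2}.$$
By (8) and (2), its trace on the Euclidean space $(S^\perp,\|\cdot\|_E)$ is at most
$$\frac\Delta k\sum_{t\in\mathcal I}|g_t|^{-2}\le\frac{256r^2}{k\Delta}.$$
Each of the following can therefore be enforced by at most $k$ linear constraints on $z\in S^\perp$:
$$\langle g_{s(t)},z\rangle=0\ \ (t\in\mathcal I),\qquad Q(z)\le\frac{256r^2}{k^2\Delta}\|z\|_E^2,\qquad \|z\|_E^2\le\Big(\frac{4L^2\Delta}k+2\mu\Big)|z|^2.$$
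Under all three, and since $\Delta>0.6\mu r^2$,
$$\sum_{t\in\mathcal I}\langle e_t,z\rangle^2=Q(z)\le C\Big(\frac{L^2r^2}{k^3}+\frac1{k^2}\Big)|z|^2.$$
For a suitable $k=O(Lr^{2/3})$, the right side is at most $|z|^2/(4L)$.

Imposing the constraints of every stage gives a subspace $Z\subseteq S^\perp$, of codimension at most $3kL$ in $S^\perp$, on which $|\Pi_{V_T}z|\le|z|/2$. The set $\{v\in V_T:\Pi_\perp v\in Z\}$ has codimension at most $3kL$ in $V_T$. Each of its elements satisfies
$$|\Pi_\perp v|^2=\langle v,\Pi_{V_T}\Pi_\perp v\rangle\le|v|\,|\Pi_\perp v|/2.\qquad∎$$

*Proof of Lemma 3.5.* Split $[t_0,t_0+JLK)$ into $J$ consecutive windows of length $LK$. Let $\tau_j$ be the sum of $\beta_t$ over window $j$, so that $\sum_j\tau_j\le C$.

Consider window $j$, written $[a_0,b)$. Its values $\Delta_t-\Delta_b$ are decreasing and occupy at most $L$ dyadic intervals. So it contains $K$ consecutive times $a,\dots,a+K-1$ at which $\Delta_t-\Delta_b\ge D/2$, where $D:=\Delta_a-\Delta_b$. Define
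$$z_j:=\frac{w_a-w_b}{\sqrt{2D}}\in V_b,\qquad\text{so that}\qquad\|z_j\|_M\le1.$$
At each of these $K$ times, $g_t$ is orthogonal to $w_a$ and $w_t$. Convexity gives
$$\langle g_t,w_a-w_b\rangle=\langle g_t,w_t-w_b\rangle\ge\Delta_t-\Delta_b\ge D/2.$$
Summing over the same times, (3) and Hölder's inequality give $K^3\le2\tau_jD\sum_t|g_t|^{-2}$. The corresponding vectors $e_t$ are orthogonal to $V_{a_0}$, and therefore
$$\operatorname{dist}(z_j,V_{a_0})^2\ge\sum_t\langle e_t,z_j\rangle^2\ge\frac D8\sum_t|g_t|^{-2}\ge\frac{K^3}{16\tau_j}.$$

Let $Z$ have columns $z_1,\dots,z_J$. Since $z_1,\dots,z_{j-1}\in V_{a_0}$, Gram–Schmidt and the AM–GM inequality yield
$$\det(Z^\top Z)\ge\prod_{j=1}^J\frac{K^3}{16\tau_j}\ge(JK^3/C)^J.$$
Hadamard's inequality gives $\det(Z^\top MZ)\le1$. The compression of $M$ to the column space of $Z$ has determinant $\det(Z^\top MZ)/\det(Z^\top Z)$, which proves the claim. ∎

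*Proof of Theorem 3.1.* Lemma 3.2 gives the first bound on $T$. For the second, assume $\lambda>0$ and let $t_0:=\lceil r^{4/9}\lambda^{-1/3}\rceil$. If $T\le t_0$ there is nothing to prove. Otherwise, Lemma 3.2 gives $\Delta_{t_0}\le C\lambda r^{2/3}$.

Call a row of $A_S$ *good* if $|\langle a_i,w_t\rangle|\le2$ for all $t\in[t_0,T]$, and *bad* otherwise. Since $|\langle a_i,\bar v\rangle|\le1$, a bad row has $\max_{t_0\le t\le T}(\phi_{t,i}-\phi_i^*)^2\ge c/n$. By Lemma 3.3, the matrix $\frac1n\sum_{\rm bad}a_ia_i^\top$ has trace at most $CL^2\lambda r^{2/3}$. Hence at most $CL^2r^{2/3}$ of its eigenvalues exceed $\lambda/4$.

Define
$$M:=\frac1{10n}\sum_{\rm good}a_ia_i^\top+\mu I.$$
Since $\ell''\ge1/10$ on $[-2,2]$, the equality in (7) shows that $M$ satisfies the hypothesis of Lemma 3.5.

Intersect the subspace of Lemma 3.4 with the orthogonal complement of the eigenvectors just counted. The result has codimension at most an integer $\kappa=\Theta(L^2r^{2/3})$ in $V_T$, and on it
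$$\|v\|_M^2\ge\frac1{10}\Big(\lambda|\Pi_Sv|^2-\frac\lambda4|v|^2\Big)\ge\frac\lambda{20}|v|^2.$$
By Courant–Fischer, the compression of $M$ to any subspace of $V_T$ has at most $\kappa$ eigenvalues below $\lambda/20$. All its eigenvalues are at least $\mu$. So whenever $t_0+JLK\le T$, Lemma 3.5 gives
$$\Big(\frac\lambda{20}\Big)^J\mu^\kappa\le\Big(\frac{C_1}{JK^3}\Big)^J$$
for an absolute constant $C_1$.

Take $J:=\kappa L$ and $K:=\lceil(40C_1/(\lambda J))^{1/3}\rceil$. The last inequality would give $2^{\kappa L}\le\mu^{-\kappa}$, contrary to the choice of $L$. Therefore
$$T<t_0+JLK\le t_0+JL+CLJ^{2/3}\lambda^{-1/3}\le CL^4\big(r^{2/3}+r^{4/9}\lambda^{-1/3}\big).\qquad∎$$

*Proof of Theorem 1.1.* The lower bounds are Theorem 2.1. The upper bounds use the comparison points of Ji and Telgarsky: by (1), $\mathcal E(\bar v+\rho\bar u)\le e^{1-\gamma_A\rho}$ for $\rho\ge0$.

For the risk, choose
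$$u:=\bar v+\frac{5+\ln(1/\epsilon)}\gamma\,\bar u,\qquad r:=\frac{6+\ln(1/\epsilon)}\gamma,\qquad\mu:=\frac\epsilon{r^2},$$
with $u:=\bar v$ if $A_c$ is empty. Then $|u|\le r$ and $\mathcal E(u)\le e^{-4}\epsilon\le\epsilon/50$. Theorem 3.1 gives $\mathcal E(w_t)\le\Delta_t\le\epsilon$ within the stated number of products. This argument allows all $\gamma\le1$. Taking $\lambda=1$ or $\gamma=1$ gives the bounds quoted for the two pure cases.

For the direction, let $\mu:=(\gamma\lambda/(2n))^{C_2}$ for a large absolute constant $C_2$. In the analysis only, take
$$u:=\bar v+\frac{5+\ln(1/\mu)}{\gamma_A}\,\bar u,\qquad r:=\frac{6+\ln(1/\mu)}{\gamma_A},\qquad\epsilon':=\mu r^2.$$
Theorem 3.1 applies. After the stated number of products, $w:=w_t$ has $\Delta_t\le0.6\epsilon'$, and thus $|w|\le\sqrt{1.2}\,r$ and $\mathcal E(w)\le\epsilon'$. For large $C_2$, also $\epsilon'<\min\{1/n,\lambda/20\}$.

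The function $R_S$ is $(\lambda/10)$-strongly convex on the unit ball around $\bar v$ in $S$. Hence $|\Pi_Sw-\bar v|\le1$, and $|\Pi_Sw|\le2$. Each row of $A_c$ has $\ell(\langle a_i,w\rangle)\le n\epsilon'\le1$, which implies $e^{\langle a_i,w\rangle}\le2n\epsilon'$. By (1), for large $C_2$,
$$\langle w,\bar u\rangle=-\frac{\langle\bar q,A_c\Pi_\perp w\rangle}{\gamma_A}\ge\frac{\ln(1/(2n\epsilon'))-2}{\gamma_A}\ge0.99r.$$
It follows that $\langle w/|w|,\bar u\rangle\ge0.99/\sqrt{1.2}>7/8$, so $w/|w|$ is within $1/2$ of $\bar u$. ∎
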